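# Likelihood Curves of Posets Over Mallows Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Mallows model to pairwise preferences involves maximizing the probability of a partially ordered set (poset) over the dispersion parameter $\phi$. We ask what this function of $\phi$ can look like when the reference ranking is known. For complete rankings its logarithm is concave in $\theta=-\ln\phi$. We prove that for posets it can have any shape. Up to an affine rescaling of the axes, every continuous function is approximated by a piece of the log-likelihood of a single poset, and the piece can be placed near any dispersion. Even a rooted tree can have any number of local maxima, with arbitrarily large ratios between their values of $\theta$. In contrast, posets that agree with the reference ranking obey a sharp power law. It yields a tight lower bound on the probability of every poset in terms of its number of linear extensions and its distance from the reference ranking.

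## Introduction

Voters and customers seldom rank all the alternatives available to them. What is usually observed is a collection of pairwise comparisons, which forms a poset. A common way to analyze such data is to assume a hidden ranking drawn from the Mallows model (Mallows 1957), whose parameters are a reference ranking $\sigma$ and a dispersion $\phi$. The likelihood of an observation is then the total probability of its linear extensions.

With complete rankings and a known $\sigma$, estimating $\phi$ is easy. The model is an exponential family in $\theta=-\ln\phi$, so the log-likelihood is concave (Fligner and Verducci 1986; Tang 2019). For general posets, one uses expectation maximization (Lu and Boutilier 2014) or Markov chain Monte Carlo (Vitelli et al. 2018). Such methods explore the parameter space locally, so the shape of the likelihood matters to them.

Kenig et al. (2018) studied the cost of evaluating the probability of a poset at a given $\phi$, and related this task to counting linear extensions. They started from series-parallel and polytree posets, and refined these classes by two conditions that involve $\sigma$, namely *disjointness* and *monotonicity*. We ask a different question about the same objects: *how can the probability of a poset depend on $\phi$?* It turns out that each of their two conditions forces a simple shape, while being series-parallel and a polytree does not.

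The closest earlier work concerns more restricted events. Product formulas are known for suitably labeled forests (Björner and Wachs 1989) and for partitioned preferences (Lebanon and Mao 2008). Events that are monotone in the independent choices of the Repeated Insertion Model, or RIM (Doignon, Pekeč, and Regenwetter 2004), can be handled by couplings (Corsini 2022) and correlation inequalities (Johnson, Leader, and Long 2020). Even a single comparison need not be such an event. We are not aware of an earlier poset whose likelihood has two local maxima, or of a tight comparison between Mallows probabilities and linear extension counts.

**Contributions.** (1) We prove that log-likelihoods of posets approximate every continuous function, after rescaling, near every dispersion. Near $\phi=1$, rooted trees suffice (Theorem 1). For contrast, we note that disjoint series-parallel posets have concave log-likelihoods (Theorem 2). (2) We determine the slowest rate at which the probability of a monotonic poset can decay with $\phi$ (Theorem 3). (3) We deduce that a poset on $m$ items with $L$ linear extensions, the nearest of which is at distance $d^*$ from $\sigma$, has probability at least $\phi^{d^*}(L/m!)^{\log_2(1+\phi)}$. We also find all cases of equality (Theorem 4).

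## Preliminaries

**Orders and rankings.** A poset $\succ$ is a transitive, irreflexive relation on a set of $m$ items, some of which may be unrelated to all others. A ranking of the items is *compatible* with $\succ$, or is a *linear extension* of it, if it places $a$ before $b$ whenever $a\succ b$. A poset is a *forest* if each item has at most one item immediately above it. It is a *tree* if, in addition, one item is above all others. Every tree is both series-parallel and a polytree.

**The Mallows model.** The distance $d(\tau,\sigma)$ counts the *disagreements* of two rankings, that is, the pairs that they order differently. Write $[k]=1+\phi+\dots+\phi^{k-1}$ and $[m]!=[1][2]\cdots[m]$. The model with reference ranking $\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$ gives $\tau$ the *weight* $\phi^{d(\tau,\sigma)}$ and the probability $\phi^{d(\tau,\sigma)}/[m]!$. Usually $\phi\le1$, but we allow every $\phi>0$. Replacing $\phi$ by $1/\phi$ is the same as reversing $\sigma$.

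**Likelihood.** An *instance* is a poset together with a reference ranking of its items. If $U(\succ)$ is the total weight of the compatible rankings, then the likelihood and log-likelihood of the instance are
$$\Pr(\succ\mid\sigma,\phi)=\frac{U(\succ)}{[m]!},\qquad \ell(\theta)=\ln\Pr(\succ\mid\sigma,e^{-\theta}).$$
We repeatedly use the standard fact that $\ln G(e^{-\theta})$ is convex in $\theta$ for every nonzero polynomial $G$ with nonnegative coefficients. It is strictly convex if $G$ has at least two terms.

**Compositions.** Let $P$ and $Q$ be posets on disjoint sets of $k$ and $l$ items. Their parallel composition $P\|Q$ is their union. Their series composition $P*Q$ also places every item of $P$ above every item of $Q$. Following Kenig et al. (2018), $P\|Q$ is *disjoint* if $\sigma$ places all items of $P$ before all items of $Q$. In the following known identities, each poset is evaluated with $\sigma$ restricted to its items.

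**Lemma 1.** *The quotient $G_{k,l}=[k+l]!/([k]!\,[l]!)$ is a polynomial with nonnegative coefficients, and:*

1. *If $P\|Q$ is disjoint, then $\Pr(P\|Q)=\Pr(P)\Pr(Q)$.*
2. *$\Pr(P*Q)=\phi^{\delta}\Pr(P)\Pr(Q)/G_{k,l}$, where $\delta$ counts the pairs in which an item of $Q$ precedes an item of $P$ in $\sigma$.*

*Proof.* A ranking consists of a ranking of each part and an interleaving pattern. In a disjoint composition, the number of disagreements between the parts depends only on the pattern. Hence $U(P\|Q)=G\cdot U(P)U(Q)$, where $G$ is the total weight of the patterns. Taking $P$ and $Q$ without relations shows that $G=G_{k,l}$. A series composition allows a single pattern, so $U(P*Q)=\phi^\delta U(P)U(Q)$. ∎

To *juxtapose* instances is to concatenate their reference rankings and compose their posets in parallel. By Lemma 1, juxtaposition adds log-likelihoods.

**Example 1.** An *agreeing pair* is a two-item instance whose single relation agrees with the reference ranking. An *opposing pair* has the reverse relation. Juxtaposing $n_+$ agreeing and $n_-$ opposing pairs gives
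$$\ell(\theta)=-n_-\theta-(n_++n_-)\ln(1+e^{-\theta}).\tag{1}$$

## Arbitrary Likelihood Curves

Our first result shows that concavity can fail in every possible way.

**Theorem 1.** *Let $\theta_0\ge0$ and $\varepsilon>0$, and let $f$ be continuous on a compact interval $I\subset(0,\infty)$. Put $\Lambda=w\ln^2w$ if $\theta_0=0$, and $\Lambda=\ln w$ if $\theta_0>0$. For every sufficiently large integer $w$, there are an instance with $O(\Lambda w^2)$ items and a number $c$ such that*
$$\left|\frac{\ell(\theta_0+x/w)-c}{\Lambda}-f(x)\right|\le\varepsilon\qquad\text{for all }x\in I.$$
*If $\theta_0=0$, the poset can be chosen to be a tree.*

**Corollary 1.** *Let $K,R\ge2$ be integers.*

1. *Every open subinterval of $(0,1)$ contains $K$ local maxima of the likelihood of some instance.*
2. *For some tree instance, $\ell$ has positive local maximizers $\theta_1,\dots,\theta_K$ with $\theta_{i+1}\ge R\theta_i$.*

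*In both cases, between any two consecutive maxima in the list, the likelihood drops below $1/R$ times its value at either one.*

*Proof.* Let $I=[R^2,R^{3K+1}]$. Choose $f$ so that, for integers $j$, $f(R^j)$ is $1$ if $3$ divides $j$ and $0$ otherwise. Apply Theorem 1 with $\varepsilon=1/4$. On each interval $R^{3i-1}\le x\le R^{3i+1}$, the maximum of $\ell$ exceeds both endpoint values by at least $\Lambda/2$, which tends to infinity. Take $e^{-\theta_0}$ in the given interval for the first claim, and $\theta_0=0$ for the second. ∎

For the rest of this section, $\theta=\theta_0+x/w$ and $\phi=e^{-\theta}$. Asymptotic estimates are for $w\to\infty$ and are uniform in $x\in I$. The symbol "const" denotes a term that may depend on $w$ but not on $x$, and $v_+=\max(v,0)$.

Example 1 supplies concave functions. The main task is to produce a convex corner, which we call a *hinge*, that outweighs the concave term $-\ln[m]!$.

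**Lemma 2 (Hinge).** *Fix $u\in I$ and $\lambda>0$. For large $w$, there are an instance with $O(w^2)$ items and a number $S=o(\Lambda w^2)$ such that*
$$\ell(\theta)=\mathrm{const}-S\theta+\Lambda\lambda(u-x)_++o(\Lambda).$$
*If $\theta_0=0$, the poset is a forest.*

*Proof of Theorem 1 from Lemma 2.* Approximate $f$ by a polynomial $g$, and choose $\beta>0$ so that $g(x)+\beta x^2$ is convex on $I$. Piecewise linear interpolation of this convex function shows that $f$ is within $\varepsilon/2$ of a function
$$\gamma+\alpha x-\beta x^2+\sum_j\lambda_j(u_j-x)_+,\tag{2}$$
where the sum is finite, $\lambda_j>0$ and $u_j\in I$.

Juxtapose one hinge for each $j$, and let $S=o(\Lambda w^2)$ be the sum of their linear coefficients. Put $p=1/(1+e^{\theta_0})$. The Taylor expansion of (1) at $\theta_0$ is
$$\mathrm{const}+\bigl(pn_+-(1-p)n_-\bigr)\frac xw-(n_++n_-)\frac{p(1-p)x^2}{2w^2}+O\!\left(\frac{n_++n_-}{w^3}\right).$$
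Let $N=2\beta\Lambda w^2/(p(1-p))$ and $T=S+\alpha\Lambda w$, so that $T=o(N)$. Juxtapose $n_+=\lceil(1-p)N+T\rceil$ agreeing and $n_-=\lceil pN-T\rceil$ opposing pairs. They contribute
$$\mathrm{const}+Sx/w+\Lambda(\alpha x-\beta x^2)+o(\Lambda).$$
The total log-likelihood is therefore $\Lambda$ times (2), up to a constant and an error $o(\Lambda)$.

If $\theta_0=0$, the poset is a forest on $m=O(\Lambda w^2)$ items. Add a root that is above all items and first in the reference ranking. By Lemma 1, this changes $\ell$ by $-\ln[m+1]=O(\ln w)$. ∎

Both proofs of Lemma 2 borrow the mechanism of phase transitions in statistical physics: a few rankings close to $\sigma$ compete with many rankings farther away.

### Hinges Near the Uniform Distribution

*Proof of Lemma 2 for $\theta_0=0$.* Let
$$n=w^2,\qquad k=\lceil\lambda u\,w\ln w\rceil,\qquad h=\left\lceil\frac{w\ln w}{2u}\right\rceil.$$
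The reference ranking is
$$\langle y_k,\dots,y_1,\ s_1,\dots,s_n,\ z_1,\dots,z_k,\ t_1,\dots,t_h\rangle.$$
The poset is the forest generated by $t_1\succ\dots\succ t_h$, by $t_h\succ s_j$ for all $j$, and by $z_i\succ y_i$ for all $i$.

We generate the compatible rankings by insertion, as in RIM, but from the middle of $\sigma$ outward. Start with $t_1,\dots,t_h$ followed by any order of the $s$-items. These lists have total weight $\phi^{hn}[n]!$. Then insert the pairs $(z_i,y_i)$ for $i=1,\dots,k$.

Before step $i$, the list has $N=h+n+2i-2$ items. Place $z_i$ after exactly $j$ of them and $y_i$ after exactly $j'$ of them, where $0\le j\le j'\le N$ and $z_i$ precedes $y_i$. Let $H(j)$ count the $t$-items among the first $j$ old items.

The item $y_i$ disagrees with all $j'+1$ items before it. Among the old items, $z_i$ disagrees with the $H(j)$ $t$-items before it, and with the $N-h-j+H(j)$ other items after it. Summing over the choices, step $i$ multiplies the weight by $\phi^{n+2i-1}W$, where
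$$W=\sum_{0\le j\le j'\le N}\phi^{\,2H(j)+j'-j}.\tag{3}$$

Although $W$ depends on the current list, we can bound it uniformly. Note that $1/(1-\phi)=\Theta(w)$, $\phi^w=\Theta(1)$ and $\phi^{2h}=\Theta(w^{-x/u})$.

- No $s$-item precedes $t_h$, so at most $h+2k=O(w\ln w)$ values of $j$ have $H(j)<h$. The other $O(w^2)$ values have $H(j)=h$. Hence $W=O(w^2\ln w+w^{3-x/u})$.
- The terms with $j<w$ and $j'-j<w$ are each at least $\phi^{3w}$. Hence $W=\Omega(w^2)$.
- The terms with $j\le N-w$ and $j'-j<w$ are each at least $\phi^{2h+w}$. Hence $W=\Omega(w^{3-x/u})$.

Thus, for every step and every current list,
$$\ln W=\bigl(2+(1-x/u)_+\bigr)\ln w+O(\ln\ln w).$$
Put $S=hn+kn+k^2=O(w^3\ln w)=o(\Lambda w^2)$. Multiplying the bounds over the $k$ steps gives
$$\ln U(\succ)=\ln[n]!-S\theta+k\bigl(2+(1-x/u)_+\bigr)\ln w+O(k\ln\ln w).$$
Finally, $[m]!/[n]!$ is a product of $h+2k=O(k)$ factors, each of which is $\Theta(w)$. Its logarithm is $\mathrm{const}+O(k)$. Since $k\ln w=\lambda u\Lambda+O(\ln w)$ and $k\ln\ln w=o(\Lambda)$, the lemma follows. ∎

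### Hinges at a Fixed Dispersion

At a fixed dispersion we need a more abrupt transition. We add two chains that make all pairs change their behavior together.

*Proof of Lemma 2 for $\theta_0>0$.* Let $k=\lceil\lambda\theta_0w\rceil$ and $r=\lceil k^{2/3}\rceil$. The reference ranking consists of a *head* of $2r$ items, then the *core* $\langle y_k,\dots,y_1,z_1,\dots,z_k\rangle$, and then a *tail* of $2r$ items. We choose the orders within the head and the tail later. All estimates are uniform over that choice.

The poset has two disjoint chains $C$ and $C'$, each consisting of $r$ tail items above $r$ head items. It also has the relations $z_i\succ y_i$. Finally, all of $C$ is above every $y_i$, and every $z_i$ is above all of $C'$.

**The core.** Consider rankings of the core in which each $z_i$ precedes $y_i$. Call such a ranking *split* if all $z$-items precede all $y$-items. For now, let $\theta$ range over $[\theta_0/2,2\theta_0]$.

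The split rankings have total weight $\phi^{k^2}([k]!)^2=\phi^{k^2}e^{O(k)}$. By the insertion argument for (3), with $h=n=0$, the split and non-split rankings together have weight
$$\phi^{k^2}\prod_{i=1}^k\ \sum_{0\le j\le j'\le2i-2}\phi^{j'-j}.$$
The $i$th factor lies between $2i-1$ and $(2i-1)/(1-\phi)$. So the non-split rankings have total weight $\phi^{k^2}e^{k\ln k+O(k)}$.

**The chains.** Within each chain, match the tail items with the head items. Every core item lies after the tail item or before the head item of each match. Hence there are at least $4rk$ disagreements between the chains and the core, with equality if no core item interrupts a chain.

Let $d_0$ be the least number of disagreements among the $4r$ chain items, over all interleavings of $C$ and $C'$. Let $d_1$ be this number when all of $C$ precedes all of $C'$.

If the core ranking is split, both chains can be placed between the last $z$-item and the first $y$-item, in any interleaving. The cheapest extension then adds $4rk+d_0$ disagreements. If it is not split, some $y$-item precedes some $z$-item, which forces $C$ before $C'$. The cheapest extension then adds $4rk+d_1$, by placing $C$ first and $C'$ last.

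A core ranking has at most $m^{4r}=e^{o(k)}$ extensions. Let $U_0$ and $U_1$ be the total weights of the compatible rankings with a split and a non-split core, respectively. Then
$$\ln U_i=-(k^2+4rk+d_i)\theta+i\,k\ln k+\rho_i(\theta),\qquad \rho_i=O(k),\qquad i=0,1.\tag{4}$$
The functions $\rho_0$, $\rho_1$ and $\ln[m]!$ are convex and $O(k)$ on $[\theta_0/2,2\theta_0]$. Their slopes on $[\theta_0,3\theta_0/2]$ are therefore $O(k)$. Since $k=O(w)$, each varies by only $O(1)$ as $x$ ranges over $I$.

**Placing the corner.** Let $\theta_u=\theta_0+u/w$. First suppose that, in both the head and the tail, the reference ranking lists the items of $C$ before those of $C'$. Placing $C$ before $C'$ then causes exactly $r^2$ disagreements between the chains. This is optimal, because in every interleaving all tail items of one chain precede all head items of the other. So $d_1=d_0$, and (4) gives $U_1>U_0$ at $\theta_u$.

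Now suppose that the items of $C'$ come first in both the head and the tail. Placing $C$ before $C'$ causes $3r^2$ disagreements between the chains, and the opposite order causes $r^2$. So $d_1-d_0\ge2r^2\ge2k^{4/3}$, and (4) gives $U_1<U_0$ at $\theta_u$.

Pass from the first reference ranking to the second by swapping neighbors within the head or the tail. A swap changes every distance by one, and so changes $\ln(U_1/U_0)$ at $\theta_u$ by at most $2\theta_u$. Hence some reference ranking on the way has $\ln(U_1/U_0)=O(1)$ at $\theta_u$. We choose that one.

By (4), it has $d_1-d_0=k\ln k/\theta_u+O(k)=\lambda w\ln w+O(w)$. Consequently
$$\ln(U_1/U_0)=\lambda(u-x)\ln w+O(1)\qquad\text{for all }x\in I.$$
With $S=k^2+4rk+d_0=O(w^2)=o(\Lambda w^2)$, we conclude that
$$\ell(\theta)=\ln U_0+\ln(1+U_1/U_0)-\ln[m]!=\mathrm{const}-S\theta+\lambda(u-x)_+\ln w+O(1).\qquad∎$$

## Classes of Posets With Constrained Curves

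By Theorem 1, the tree structure alone does not give a well-behaved likelihood. We now show that each of the two conditions of Kenig et al. (2018) does.

### Disjoint Series-Parallel Posets

A poset is *disjoint series-parallel* if it is built from single items by series compositions and disjoint parallel compositions. The following is a direct consequence of the product formulas.

**Theorem 2.** *If $\succ$ is disjoint series-parallel and has at least one relation, then $\ell$ is strictly concave.*

*Proof.* By Lemma 1, $\ell$ is a linear function of $\theta$ minus one term $\ln G_{k,l}(e^{-\theta})$ for each series composition. There is at least one such term, and each is strictly convex. ∎

### Monotonic Posets

A poset is *monotonic* if $\sigma$ is compatible with it. More generally, call a set $E$ of rankings *monotonic* if it is closed under swapping two neighbors that disagree with $\sigma$. The rankings compatible with a monotonic poset form such a set. The main result of this section is the following power law.

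**Theorem 3.** *For every nonempty monotonic set $E$, the ratio*
$$\frac{-\ln\Pr(E\mid\sigma,\phi)}{\ln(1+\phi)}$$
*is nondecreasing in $\phi\in(0,\infty)$.*

The ratio is constant for a juxtaposition of agreeing pairs, so the theorem is sharp. Its model is the classical fact that $\ln P_p(A)/\ln p$ is nonincreasing in $p$ when $A$ is an increasing event on independent coins of bias $p$ (Grimmett 1999, Theorem 2.38). The independence in RIM does not let us transfer that fact.

**Example 2.** The ranking $\langle\sigma_2,\sigma_3,\sigma_1\rangle$ has insertion positions $(1,1,2)$ and satisfies the monotonic poset $\sigma_2\succ\sigma_3$. Correcting the second insertion gives $(1,2,2)$. This is the ranking $\langle\sigma_1,\sigma_3,\sigma_2\rangle$, which violates the poset.

Monotonic sets can also be strongly negatively correlated (Johnson, Leader, and Long 2020). We need positive correlation only with one family of events. Let $\sigma_J$ be the first item of the random ranking. The law of $J$ is $\mu(j)=\phi^{j-1}/[m]$.

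**Lemma 3.** *If $E$ is nonempty and monotonic, then $\Pr(J\le t\mid E)\ge\Pr(J\le t)$ for $t=1,\dots,m$.*

*Proof.* Call $\sigma_1,\dots,\sigma_t$ *early* and the other items *late*. A ranking is determined by the order of the early items, the order of the late items, and a vector $0\le v_1\le\dots\le v_t\le m-t$. Here $v_i$ counts the late items before the $i$th early item of the ranking. These three components are independent, and $v$ has weight $\phi^{v_1+\dots+v_t}$. This is the riffled independence of the Mallows model (Huang, Kapoor, and Guestrin 2012).

Fix the two orders. The vectors that give a ranking in $E$ form a down-set in the coordinatewise order. Indeed, any smaller vector is reached by moving the early items forward one at a time, past late items only. The event $J\le t$ is the down-set $v_1=0$.

The FKG inequality (Fortuin, Kasteleyn, and Ginibre 1971) states that two down-sets of a finite distributive lattice are nonnegatively correlated under any probability measure $\pi$ with $\pi(v\wedge v')\pi(v\vee v')\ge\pi(v)\pi(v')$. Our vectors form such a lattice, and their weights satisfy the condition with equality. Apply the inequality and average over the two orders, which do not affect $\Pr(J\le t)$. ∎

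Next we compare a shift in the mean of $J$ with relative entropy. Put
$$\kappa=\frac{\phi}{(1+\phi)\ln(1+\phi)},\qquad \mathrm{KL}(\nu\|\mu)=\sum_j\nu(j)\ln\frac{\nu(j)}{\mu(j)}.$$

**Lemma 4.** *Let $\nu$ be a distribution on $\{1,\dots,m\}$ with $\nu(J\le t)\ge\mu(J\le t)$ for all $t$. Then $\mathbb E_\mu J-\mathbb E_\nu J\ge\kappa\,\mathrm{KL}(\nu\|\mu)$.*

*Proof.* Write $F_t=\nu(J\le t)$ and $M_t=\mu(J\le t)$. The admissible distributions form the polytope given by $F_m=1$ and $M_t\le F_t\le F_{t+1}$ for $t<m$. The left side of the claim is affine in $\nu$ and the right side is convex, so it suffices to check the vertices.

At a vertex, every maximal run $F_i=\dots=F_j$ has $F_j=M_j$. Otherwise the whole run could be shifted slightly in both directions. A vertex is therefore obtained by cutting $\{1,\dots,m\}$ into intervals, and moving the $\mu$-mass of each interval to its first point.

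An interval with $k$ points and mass $M$ contributes $M\phi[k]'/[k]$ to the difference of means, where the prime denotes $d/d\phi$. It contributes $M\ln[k]$ to the relative entropy. So it remains to show that
$$R(\phi)\ln(1+\phi)\ge\ln[k],\qquad\text{where }R(\phi)=(1+\phi)\frac{[k]'}{[k]}.\tag{5}$$

This is an equality for $k\le2$, so let $k\ge3$. Comparing coefficients gives
$$(1+\phi)[k]'-(k-1)[k]=\sum_{i=0}^{k-2}(2i+2-k)\phi^i.$$
Hence
$$R=k-1-(k-2-2\eta)\frac{[k-1]}{[k]},\qquad\text{where }\eta=\frac{\phi[k-1]'}{[k-1]}.$$
The function $\eta$ is the derivative of $\ln[k-1]$ with respect to $\ln\phi$, so it increases with $\phi$. It equals $(k-2)/2$ at $\phi=1$.

For $\phi\ge1$ we get $R\ge k-1$, and (5) follows from $[k]\le(1+\phi)^{k-1}$. On $(0,1]$, both $k-2-2\eta$ and $[k-1]/[k]=1-\phi^{k-1}/[k]$ are nonnegative and decreasing. So $R$ is increasing there, and
$$\ln[k]=\int_0^\phi\frac{R(y)}{1+y}\,dy\le R(\phi)\ln(1+\phi).\qquad∎$$

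We combine the lemmas through the chain rule for relative entropy, as in the usual entropy proof of the edge-isoperimetric inequality on the cube.

*Proof of Theorem 3.* Let $D(E)=\mathbb E[d(\tau,\sigma)]-\mathbb E[d(\tau,\sigma)\mid E]$. Differentiating the weights gives $D(E)=-\phi\frac{d}{d\phi}\ln\Pr(E)$. The theorem is therefore equivalent to
$$D(E)\ge-\kappa\ln\Pr(E)\qquad\text{for all }\phi>0.\tag{6}$$

We prove (6) by induction on $m$. Both sides vanish for $m=1$. Given $J=j$, the rest of the ranking follows the Mallows model on the other $m-1$ items, and the first item adds $j-1$ to the distance. Let $E_j$ be the set of rankings of those items that lie in $E$ once $\sigma_j$ is put in front. This set is monotonic.

Let $\nu(j)=\mu(j)\Pr(E_j)/\Pr(E)$ be the law of $J$ given $E$. Summing over the $j$ with $\nu(j)>0$, we have
$$D(E)=\mathbb E_\mu J-\mathbb E_\nu J+\sum_j\nu(j)D(E_j),$$
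$$-\ln\Pr(E)=\mathrm{KL}(\nu\|\mu)-\sum_j\nu(j)\ln\Pr(E_j).$$
The first identity holds because the unconditioned mean distance on $m-1$ items does not depend on $j$. Lemmas 3 and 4 compare the terms outside the sums, and the induction hypothesis compares the sums. This proves (6). ∎

### A Tight Bound Through Linear Extensions

Let $L$ be the number of linear extensions of $\succ$. At $\phi=1$ the likelihood is $L/m!$. Theorem 3 turns this one value into a bound at every dispersion, for every poset.

**Theorem 4.** *Let $0<\phi<1$, and let $d^*$ be the least distance from $\sigma$ to a ranking compatible with $\succ$. Then*
$$\Pr(\succ\mid\sigma,\phi)\ge\phi^{d^*}\left(\frac L{m!}\right)^{\log_2(1+\phi)}.$$
*Equality holds if and only if the comparable pairs of $\succ$ are pairwise disjoint and each consists of two neighbors in $\sigma$.*

*Proof.* Let $\sigma'$ be a compatible ranking at distance $d^*$ from $\sigma$. The poset is monotonic with respect to $\sigma'$. The triangle inequality and Theorem 3 give
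$$\Pr(\succ\mid\sigma,\phi)\ge\phi^{d^*}\Pr(\succ\mid\sigma',\phi)\ge\phi^{d^*}(L/m!)^{\log_2(1+\phi)}.\tag{7}$$
By Example 1, the posets in the statement attain equality.

Conversely, suppose that both inequalities in (7) are equalities. Then the ratio in Theorem 3, taken for $\sigma'$, is constant on $[\phi,1]$. Being analytic, it is constant everywhere. Thus there is a $c$ with $\Pr(\succ\mid\sigma',\psi)=(1+\psi)^{-c}$ for all $\psi>0$.

Suppose that $\succ$ has $b$ comparable pairs, of which $a$ are neighbors in $\sigma'$. Exactly $a$ rankings at distance one from $\sigma'$ are incompatible. So the probability is $1-a\psi+O(\psi^2)$ as $\psi\to0$, and $c=a$. Every compatible ranking is within distance $\binom m2-b$ of $\sigma'$. So the probability is $O(\psi^{-b})$ as $\psi\to\infty$, and $c\ge b$. Hence all comparable pairs are neighbors in $\sigma'$, and by transitivity they are disjoint.

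Equality in the triangle inequality means that, on each pair where $\sigma$ and $\sigma'$ differ, every compatible ranking sides with $\sigma'$. Such a pair must be comparable. So $\sigma$ arises from $\sigma'$ by reversing some of the comparable pairs, and they remain neighbors. ∎

If the reverse of $\sigma$ is compatible with $\succ$, then Theorem 3 at $1/\phi$ also gives the upper bound $\Pr(\succ\mid\sigma,\phi)\le(L/m!)^{\log_2(1+1/\phi)}$. Juxtaposed opposing pairs attain it.

**Example 3.** Suppose that one ranking in a million is compatible with a monotonic poset. At $\phi=0.1$, its probability is at least $10^{-6\log_2 1.1}>0.14$, whatever its structure and however many items there are.

## Conclusions and Future Work

We studied the probability of a poset as a function of the Mallows dispersion. Knowing the reference ranking does not make this function unimodal. After rescaling, its logarithm can follow any continuous curve, even for a tree. Disjointness restores concavity for series-parallel posets. Monotonicity gives a sharp power law, and with it a tight link between inference and counting linear extensions.

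Theorem 1 is a worst-case statement. Its instances are large, and the window of dispersions shrinks as $w$ grows, although for $\theta_0=0$ the window spans any prescribed ratio of values of $\theta$. We do not know which curves can be approximated on a fixed interval of dispersions, or whether trees suffice when $\theta_0>0$. We also leave open whether the log-likelihood of every monotonic poset is concave for $\theta\ge0$.
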